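# Nonnegative deconvolution beyond analytic kernels: the limits of singularity of optimisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the reconstruction of a nonnegative measure from finitely many samples of its convolution with a continuous kernel $k\ge0$. For divergences such as Kullback–Leibler, Pouchol and Verdier proved that data outside the image cone force every optimiser to be singular, provided that the detector functions are piecewise analytic and locally linearly independent. We ask how much of this survives without analyticity.

Arbitrarily close to any positive periodic kernel on the line, we construct a Lipschitz kernel for which the conclusion fails at every resolution. For any number of equispaced detectors, local linear independence holds, yet all data admit an optimiser with bounded density. No non-constant positive periodic $C^1$ kernel has this property.

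We then characterise the kernels for which such failures are exceptional. In any dimension, the singularity theorem holds on almost every dilated and rotated lattice, for all admissible compact sets, if and only if $k$ agrees with no non-zero exponential polynomial on a set of positive measure. Smooth one-dimensional examples show that the hypothesis, the exceptional set of lattices and the conclusion are each sharp.

## 1. Introduction

We study the linear inverse problem $A\mu=y$. The unknown belongs to the set $\mathcal M_+$ of nonnegative Radon measures on a compact set $K\subset\mathbb R^p$, the data lie in $\mathbb R_+^m$, and $(A\mu)_j=\int_K a_j\,d\mu$ for continuous *detector functions* $a_j\ge0$. Maximum likelihood estimation leads to

$$\min_{\mu\in\mathcal M_+}\ D(y,A\mu),\tag{1}$$

where the divergence $D$ depends on the noise model. Our setting is deconvolution:

$$a_j=k(\cdot-x_j),$$

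with a continuous kernel $k\ge 0$ and distinct sampling points $x_1,\dots,x_m$.

Problem (1) always has a finitely supported optimiser, by Carathéodory's theorem; see [5, 6] for general results of this kind. Whether it also has an optimiser with a bounded density is a question that goes back at least to [13]. When it does not, spiky reconstructions are caused by the problem itself, whatever the algorithm.

**Definition 1.1** ([15])**.** A measure is *singular* if it gives positive mass to some Lebesgue null set, and *completely singular* if it is non-zero and carried by such a set.

Extending their earlier work [14], Pouchol and Verdier [15] proved that all optimisers are singular when $y\notin A(\mathcal M_+)$, under two assumptions:

- **(C)** the detector functions are piecewise analytic and locally linearly independent;
- **(H)** the divergence has infinite slope at zero in each coordinate where the datum is positive (see Section 2.2).

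Analyticity is not a property that a calibration could confirm, and local linear independence has to be checked for each kernel and each grid. We therefore ask how far (C) can be weakened.

The answer involves *exponential polynomials*, that is, finite linear combinations of the functions $x^\alpha e^{\zeta\cdot x}$ with $\alpha\in\mathbb N^p$ and $\zeta\in\mathbb C^p$. Consider the condition

- **(N)** for every non-zero exponential polynomial $P$, the set $\{k=P\}$ is Lebesgue null.

Our first result shows that analyticity cannot simply be deleted from (C). A single kernel can defeat the conclusion for all data and at all resolutions.

**Theorem 1.2.** *Let $K=[0,1]$ and $x_j=j/m$. Every continuous positive $1$-periodic function is a uniform limit of positive $1$-periodic Lipschitz kernels which satisfy (N) and are such that, for every $m$:*

*(a) the functions $a_1,\dots,a_m$ are linearly independent on every open interval;*

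*(b) for every divergence and every $y\in\mathbb R^m_+$, some optimiser has a bounded density.*

*If instead $k$ is positive, $1$-periodic, non-constant and $C^1$, then for all large $m$ there are data outside $A(\mathcal M_+)$ whose Kullback–Leibler optimisers are all finitely supported.*

Our second result shows that these examples depend on a special choice of grid. For almost every grid, both parts of (C) can be replaced by (N). We call $K$ *admissible* if $\sum_j a_j>0$ on $K$ and no $a_j$ vanishes identically on $K$.

**Theorem 1.3.** *For a continuous kernel $k\ge0$ on $\mathbb R^p$, the following are equivalent.*

*(i) The kernel satisfies (N).*

*(ii) For almost every $(h,R)\in(0,\infty)\times SO(p)$, the following holds. If the points $x_j$ belong to $hR\,\mathbb Z^p$, $K$ is an admissible compact set, $D$ satisfies (H) and $y\in\mathbb R_+^m\setminus A(\mathcal M_+)$, then every optimiser is singular.*

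*Under (N), the conclusion of (ii) also holds for almost every $(x_1,\dots,x_m)\in(\mathbb R^p)^m$. If moreover $k>0$, the optimisers are completely singular in both cases.*

Our third result shows that Theorem 1.3 is sharp in three respects, even for smooth kernels on a prescribed interval (see Theorem 5.2 for a stronger statement).

**Theorem 1.4.** *Fix a non-degenerate compact interval $K$ and $m\ge2$, and let $x_j=jh$. There are positive $C^\infty$ kernels of each of the following kinds, all with distinct translates linearly independent on every open interval.*

*(a) The kernel is an exponential polynomial on no interval, yet for every $h$ near $1$ all data admit an optimiser with bounded density.*

*(b) The kernel satisfies (N), yet for $h$ in a set of Hausdorff dimension one all data admit an optimiser with bounded density.*

*(c) The kernel satisfies (N), and for every $h$ near $1$ all data admit an optimiser that gives no mass to sets of Hausdorff dimension less than one.*

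In particular, the dimension bound $p-1$ obtained in [15] does not extend to (N). Theorem 1.3 does not contain the theorem of [15], which applies to a given grid and to operators other than convolutions. For the Gaussian kernel, stronger conclusions are known: the nonparametric maximum likelihood estimator is finitely supported, and unique for almost every sample (see [17]).

Theorem 1.3 rests on a rigidity theorem for linear relations between translates (Theorem 3.3). Relations that hold *everywhere* have long been known to characterise exponential polynomials [12, 3, 2]. The closest such statement is Radó's theorem on the linear dependence of $f,f(\cdot+h),\dots,f(\cdot+nh)$, extended by Almira [1]. Here the relation holds only on a set of positive measure, and its coefficients depend arbitrarily on the grid. Christ [7] studies approximate relations on measurable sets, with prescribed analytic coefficients. The almost sure unisolvence theorem of [8] assumes almost everywhere analyticity and local linear independence.

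To pass from a set of positive measure to an open set, we borrow the majority-vote correction of Blum, Luby and Rubinfeld [4] and of Rubinfeld and Sudan [16], and apply it to a random determinant of translation operators.

**Outline of the paper.** Section 2 fixes the setting. Section 3 recalls the optimality conditions and deduces Theorem 1.3 from the rigidity theorem, which is proved in Section 4. Section 5 contains the constructions behind Theorems 1.2 and 1.4. Two auxiliary lemmas are proved in Appendix A.

## 2. Inverse problem setup

### 2.1. Operator

We write $|B|$ for the Lebesgue measure of a set $B$, and $B_r$ for the open ball of radius $r$ centred at the origin. We put $a(x)=(a_1(x),\dots,a_m(x))$ and $A^*\lambda=\sum_j\lambda_ja_j$.

The compact set $K$ is always non-empty and admissible; admissibility is automatic when $k>0$. The mass of $\mu\in\mathcal M_+$ is then bounded in terms of $A\mu$, so the cone $A(\mathcal M_+)$ is closed by weak-$*$ compactness.

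If $k>0$ and $m\ge2$, the ratios $w_i/w_j$ are bounded over the non-zero vectors of this cone. Hence, in all the examples of Section 5, a non-empty open set of positive data lies outside it.

### 2.2. Divergences

As in [15], $D(y,w)=\sum_j d(y_j,w_j)$, where $d:\mathbb R_+^2\to[0,\infty]$ vanishes exactly on the diagonal. Each function $d(u,\cdot)$ is convex, lower semicontinuous, coercive and finite on $(0,\infty)$, and is extended by $+\infty$ to negative arguments. Since the cone is closed, (1) has an optimiser.

The assumption on the slope at zero is

$$\partial d(u,\cdot)(0)=\emptyset\quad\text{for all }u>0.\tag{H}$$

It holds for the Kullback–Leibler divergence $d(u,v)=u\ln(u/v)-u+v$, and for the $\beta$-divergences with $1\le\beta<2$.

## 3. Optimisation problem

### 3.1. Optimality conditions

**Proposition 3.1** ([15])**.** *If $\mu$ is optimal, there is $\lambda\in\partial D(y,\cdot)(A\mu)$ such that $A^*\lambda\ge0$ on $K$ and $A^*\lambda=0$ on $\operatorname{supp}\mu$.*

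In [15] the set $K$ is the closure of a Lipschitz domain, but its shape plays no role here. Indeed, the cone contains a vector with positive entries, at which $D(y,\cdot)$ is finite and continuous. The subdifferential sum rule therefore gives a subgradient $\lambda$ that is nonnegative on the cone and orthogonal to $A\mu$, which is the assertion.

The next lemma produces data with prescribed optimisers.

**Lemma 3.2.** *Let $w\in A(\mathcal M_+)$ have positive entries, and let $\lambda\neq0$ satisfy $A^*\lambda\ge0$ on $K$ and $\lambda\cdot w=0$. For small $t>0$, the vector $y_j=w_j(1-t\lambda_j)$ is positive and lies outside $A(\mathcal M_+)$. Its Kullback–Leibler optimisers are exactly the measures $\mu\in\mathcal M_+$ with $A\mu=w$.*

*Proof.* The function $D(y,\cdot)$ is strictly convex, with gradient $t\lambda$ at $w$. Since $\lambda\cdot(w'-w)\ge0$ for all $w'$ in the cone, $w$ is its unique minimiser there. As $y\ne w$, the vector $y$ is not in the cone. ∎

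### 3.2. Singularity theorem

The following result replaces the identity theorem for analytic functions. It is proved in Section 4.

**Theorem 3.3.** *Let $k:\mathbb R^p\to\mathbb R$ be continuous and satisfy (N). Let $\Omega\subset\mathbb R^n$ be open, and let $x_1,\dots,x_m:\Omega\to\mathbb R^p$ be smooth maps such that $x_i-x_j$ is a submersion whenever $i\ne j$. Then almost every $\omega\in\Omega$ has the following property: for all $\lambda\in\mathbb R^m$ and all $i$ with $\lambda_i\neq0$, the set*

$$\Big\{x\in\mathbb R^p:\ \sum_j\lambda_jk(x-x_j(\omega))=0,\quad k(x-x_i(\omega))\ne0\Big\}$$

*is null.*

*Proof of Theorem 1.3.* Assume (N). For distinct $z_1,\dots,z_m\in\mathbb Z^p$, each map $(h,R)\mapsto hR(z_i-z_j)$, $i\neq j$, is a submersion. We apply Theorem 3.3 in countably many charts and to the countably many finite subsets of $\mathbb Z^p$. It also applies with $\omega=(x_1,\dots,x_m)$. In either case, fix a sampling for which its conclusion holds.

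Let $\mu$ be optimal, let $w=A\mu$, and take $\lambda$ from Proposition 3.1. Since $y$ is outside the cone, $y_i\ne w_i$ for some $i$. We now argue as in [15]. We have $\lambda_i\ne0$, because $w_i$ does not minimise $d(y_i,\cdot)$. We also have $w_i>0$, because otherwise $y_i>0$ and $\lambda_i\in\partial d(y_i,\cdot)(0)$, contrary to (H).

The restriction of $\mu$ to $\{a_i>0\}$ is thus non-zero. It is carried by the null set $\{A^*\lambda=0,\ a_i>0\}$. If $k>0$, this restriction is $\mu$ itself.

Conversely, suppose that $k=P$ on a set of positive measure, for an exponential polynomial $P\not\equiv0$. By analyticity, $P$ is real and its zero set is null. Hence $k=P>0$ on some compact set $F$ of positive measure.

The translates of $P$ span a space of finite dimension $r$. Fix distinct $z_1,\dots,z_{r+1}\in\mathbb Z^p$ and put $x_j=hRz_j$. For all small $h$ and all $R$, the compact set $K=\bigcap_j(F+x_j)$ has positive measure. On $K$ the functions $a_j$ are positive and linearly dependent, so $A^*\lambda=0$ for some $\lambda\ne0$. By Lemma 3.2, Lebesgue measure on $K$ is optimal for some data outside the cone, and (ii) fails. ∎

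For radial kernels, no rotation is needed and (N) simplifies.

**Corollary 3.4.** *Let $p\ge2$, and let $k\ge0$ be continuous and radial. Suppose that $k$ agrees with no non-zero polynomial in $|x|^2$ on a set of positive measure. Then the conclusion of Theorem 1.3(ii) holds on $h\mathbb Z^p$ for almost every $h>0$.*

*Proof.* Suppose that $k$ equals an exponential polynomial $P$ on a set $F$ of positive measure. For $R$ near the identity, $F\cap R^{-1}F$ has positive measure, and $P=P\circ R$ there. By analyticity and connectedness, $P$ is invariant under $SO(p)$. Its finitely many exponents are then fixed by $SO(p)$, hence zero. So $P$ is a polynomial in $|x|^2$, and (N) follows.

For a radial kernel, the conclusion of Theorem 3.3 for $hR\,\mathbb Z^p$ does not depend on $R$. Fubini's theorem completes the proof. ∎

**Remark 3.5.** The kernel $e^{-|x|}$ is covered by Corollary 3.4 when $p\ge2$. When $p=1$, singularity fails at every spacing, since

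$$2\cosh(h)\,e^{-|x|}-e^{-|x-h|}-e^{-|x+h|}=2\sinh\big((h-|x|)_+\big).$$

With these three detectors on $K=[-2h,2h]$, Lemma 3.2 makes Lebesgue measure on $[h,2h]$ optimal for some data outside the cone.

Rotations cannot be omitted for general kernels. The kernel $(1+u^2)e^{-v^2}$ on $\mathbb R^2$ satisfies (N), but any four of its translates along the first axis are linearly dependent.

## 4. Kernels leading to singularity

This section proves Theorem 3.3 by contradiction. We first localise so that a relation between translates holds at most points of a ball. We then correct it to an exact relation, and finally solve the exact relation.

### 4.1. Localisation

There are finitely many choices of $i$ and of the support of $\lambda$. We may therefore assume that $i=1$ and that all $\lambda_j$ are non-zero. The case $m=1$ is trivial, so let $m\ge2$. After translating $x$ by $x_1(\omega)$, we may also assume $x_1\equiv0$.

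For an integer $N\ge1$, restrict $\lambda$ to the compact set defined by $1/N\le|\lambda_j|\le N$ for all $j$, and put

$$Z(\omega,\lambda)=\Big\{x:\ |x|\le N,\ |k(x)|\ge1/N,\ \sum_j\lambda_jk(x-x_j(\omega))=0\Big\}.$$

By Fatou's lemma, $|Z(\omega,\lambda)|$ is upper semicontinuous. The set of pairs with $|Z(\omega,\lambda)|\ge1/N$ is therefore relatively closed, and so is its projection $\Omega_N\subset\Omega$. It suffices to prove that each $\Omega_N$ is null.

Suppose that $|\Omega_N|>0$. For $\omega\in\Omega_N$, let $\lambda(\omega)$ be the lexicographically least vector with $|Z(\omega,\lambda)|\ge1/N$; this is a Borel selection. The Borel set

$$\{(x,\omega):\ \omega\in\Omega_N,\ x\in Z(\omega,\lambda(\omega))\}$$

has positive measure, so it contains a density point $(\bar x,\bar\omega)$. For small $\delta>0$ and $\tau\in[0,1]^n$, set

$$f_j(u)=k\big(\bar x-x_j(\bar\omega)+\delta u\big),\qquad s_j(\tau)=\frac{x_j(\bar\omega)-x_j(\bar\omega+\delta\tau)}{\delta}.$$

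In particular, $s_1=0$. There is $L\ge1$, independent of small $\delta$, such that

$$|s_j|\le L,\qquad \big|\{\tau\in[0,1]^n:(s_i-s_j)(\tau)\in B\}\big|\le L|B|\tag{2}$$

for all $i\ne j$ and all Borel sets $B$. Indeed, $s_i-s_j$ converges in $C^1$ to a surjective linear map as $\delta\to0$. Appending $n-p$ suitable linear forms gives a uniformly bi-Lipschitz map on the cube, which yields (2).

Put $\varrho=5mL+1$, and let $\eta>0$ be small in terms of $m$, $p$ and $L$. Say that a function $e$ is *$\eta$-sparse on $B_r$* if $|\{e\ne0\}\cap B_r|\le\eta$.

By density and Markov's inequality, we can fix $\delta$ and a Borel set $\Theta\subset[0,1]^n$, with $|\Theta|\ge1/2$ and $\bar\omega+\delta\Theta\subset\Omega_N$, such that the following holds. Writing $c_j(\tau)=\lambda_j(\bar\omega+\delta\tau)$,

$$e_\tau:=\sum_jc_j(\tau)f_j(\cdot+s_j(\tau))\ \text{ is $\eta$-sparse on }B_\varrho\ \text{ for every }\tau\in\Theta,\tag{3}$$

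and $|\{f_1=0\}\cap B_\varrho|\le\eta$.

### 4.2. Correction to an exact relation

**Lemma 4.1.** *If $\eta$ is small enough, there are bounded Borel functions $g_1,\dots,g_m$ on $B_{L+1}$ such that*

$$\sum_jc_j(\tau)\,g_j(u+s_j(\tau))=0\qquad\text{for all }u\in B_1,\ \tau\in\Theta,\tag{4}$$

*and $g_1=f_1\ne0$ on a subset of $B_1$ of positive measure.*

*Proof.* Let $T_sf=f(\cdot+s)$. Draw $\tau_1,\dots,\tau_m$ independently and uniformly from $\Theta$, and consider the matrix

$$\mathsf M=\big(c_j(\tau_i)\,T_{s_j(\tau_i)}\big)_{i,j}.$$

Its entries commute, and it maps $(f_j)_j$ to $(e_{\tau_i})_i$. By Cramer's rule,

$$(\det\mathsf M)f_j=\sum_i(\operatorname{adj}\mathsf M)_{ji}\,e_{\tau_i}.$$

The product of the diagonal entries is a non-zero multiple of a translation. Dividing $\det\mathsf M$ by it gives $I-S$, where

$$S=\sum_{\sigma\ne\mathrm{id}}b_\sigma T_{t_\sigma},\qquad t_\sigma=\sum_i(s_{\sigma(i)}-s_i)(\tau_i),\qquad|b_\sigma|\le N^{2m},$$

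and $\sigma$ ranges over permutations. We use two properties of this random operator.

First, $f_j-Sf_j$ is a linear combination of $m!$ translates of the functions $e_{\tau_i}$, by vectors of length at most $2mL$. By (3), for every realisation of $S$,

$$f_j-Sf_j\ \text{ is $(m!\,\eta)$-sparse on }B_{\varrho-2mL}.\tag{5}$$

Second, $|t_\sigma|\le2mL$, and $t_\sigma$ has a density bounded by $2L$. Indeed, it is a sum of independent terms, and any term with $\sigma(i)\ne i$ has such a density by (2). So if a fixed Borel function $e$ is $\eta'$-sparse on $B_{r+2mL}$, then

$$\mathbb P\big(Se(u)\ne0\big)\le2L\,m!\,\eta'\qquad\text{for every }u\in B_r.\tag{6}$$

Put $\kappa=2L(m!)^2\eta$, and let $S'$ be an independent copy of $S$. Fix $u\in B_{L+1}\subset B_{\varrho-4mL}$. Conditioning on $S'$ and applying (6) to $e=f_j-S'f_j$ gives

$$\mathbb P\big(Sf_j(u)\ne SS'f_j(u)\big)\le\kappa.$$

The same holds with $S$ and $S'$ exchanged. Since $SS'=S'S$, we get $\mathbb P(Sf_j(u)\ne S'f_j(u))\le2\kappa$. When $2\kappa<1/2$, there is therefore a unique number $g_j(u)$ such that

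$$\mathbb P\big(Sf_j(u)\ne g_j(u)\big)\le2\kappa.\tag{7}$$

The function $g_j$ is bounded, because $f_j$ is continuous and the $b_\sigma$ are bounded. It is Borel, because $g_j(u)>t$ exactly when $\mathbb P(Sf_j(u)>t)>1/2$.

Now fix $u\in B_1$ and $\tau\in\Theta$. By (3), (6) and (7), with probability at least $1-(2m+1)\kappa>0$ we have

$$\sum_jc_j(\tau)g_j(u+s_j(\tau))=\sum_jc_j(\tau)\,Sf_j(u+s_j(\tau))=Se_\tau(u)=0.$$

The left-hand side is not random, so (4) follows.

Finally, (5), (7) and Fubini's theorem give $|\{g_1\ne f_1\}\cap B_1|\le m!\,\eta+2\kappa|B_1|$. Since $|\{f_1=0\}\cap B_1|\le\eta$, the last assertion holds for small $\eta$. ∎

### 4.3. Solving the exact relation

**Lemma 4.2.** *The function $g_1$ equals an exponential polynomial almost everywhere in $B_1$.*

*Proof.* *Smooth coefficients.* Let $G_j(\tau)=g_j(\cdot+s_j(\tau))\in L^2(B_1)$. This depends continuously on $\tau$, and its pairing with any test function is smooth in $\tau$. Note that $G_1(\tau)=g_1\ne0$.

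For $\tau\in\Theta$, relation (4) puts $G_1$ in the span of the other $G_j(\tau)$. Thus $G_1$ belongs to a minimal linearly dependent subfamily $(G_j(\tau))_{j\in J}$, with $r=\#J\ge2$. Minimal dependence is expressed by Gram determinants, so it is a Borel condition on $\tau$. Fix $J$ for which it holds on a set $\Theta'$ of positive measure. Let $\tau_0\in\Theta'$ be a density point interior to the cube.

Choose test functions $\phi_i$, $i\in J\setminus\{1\}$, such that the matrix $(\langle G_j(\tau_0),\phi_i\rangle)_{i,j\in J\setminus\{1\}}$ is invertible. Near $\tau_0$, there are unique smooth functions $\gamma_j$, with $\gamma_1=1$, for which

$$F(\tau)=\sum_{j\in J}\gamma_j(\tau)G_j(\tau)$$

is orthogonal to all the $\phi_i$. For $\tau\in\Theta'$ near $\tau_0$, these must be the coefficients of the minimal relation. Hence $F(\tau)=0$ for such $\tau$, and all $\gamma_j(\tau_0)$ are non-zero.

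A smooth function vanishes to infinite order at a density point of its zero set. Otherwise, its first non-zero Taylor term would keep it non-zero on a truncated open cone with that vertex. Applying this to each pairing $\langle F(\tau),\phi\rangle$, we find that all $\tau$-derivatives of $F$ vanish at $\tau_0$, as distributions on $B_1$.

*Differential equations.* Fix $v\in\mathbb R^n$ and put $w_j=\partial_vs_j(\tau_0)\in\mathbb R^p$. Since $\partial_vG_j=\partial_vs_j\cdot\nabla G_j$, the equations $\partial_v^lF(\tau_0)=0$ take the form

$$\sum_{j\in J}Q_{l,j}(\nabla)\,G_j(\tau_0)=0,\qquad l=0,\dots,r-1,$$

where $Q_{l,j}(\xi)$ is $\gamma_j(\tau_0)(w_j\cdot\xi)^l$ plus terms of degree less than $l$.

A second use of Cramer's rule gives $Q_v(\nabla)g_1=0$ in $B_1$, where $Q_v=\det(Q_{l,j})$. This polynomial has degree at most $\binom r2$. By Vandermonde's formula, its homogeneous part of that degree is

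$$Q_v^0(\xi)=\prod_{j\in J}\gamma_j(\tau_0)\prod_{\substack{i,j\in J\\ i<j}}(w_j-w_i)\cdot\xi .$$

Fix $\xi\in\mathbb C^p\setminus\{0\}$. By the submersion hypothesis, each factor $(w_j-w_i)\cdot\xi$ is a non-zero linear function of $v$. Hence $Q_v^0(\xi)\ne0$ for some $v\in\mathbb R^n$. The homogeneous polynomials $Q_v^0$ thus have no common zero other than the origin.

By the Nullstellensatz, there is an integer $l_0\ge\binom r2$ such that every monomial of degree $l_0$ is a finite sum $\sum_vH_vQ_v^0$, with $H_v$ homogeneous of degree $l_0-\binom r2$. Replacing $Q_v^0$ by $Q_v$ shows that every derivative of $g_1$ of order $l_0$ is a linear combination of derivatives of lower order.

The derivatives of $g_1$ therefore span a finite-dimensional space of distributions on $B_1$. If $U$ is a column of basis elements, then $\partial_iU=C_iU$ for commuting constant matrices $C_i$. So $\exp(-\sum_iu_iC_i)\,U$ is constant, and the entries of $U$ are exponential polynomials. ∎

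By Lemmas 4.1 and 4.2, $f_1$ agrees with a non-zero exponential polynomial on a set of positive measure. The same is then true of $k$. This contradicts (N) and proves Theorem 3.3. ∎

## 5. Kernels escaping singularity

All our examples have a polyhedral image cone whose generators are attained on large sets.

**Lemma 5.1.** *Suppose that, for all $x\in K$, the vector $a(x)$ lies in the cone generated by finitely many vectors $w^\nu$. Suppose also that for each $\nu$ some non-zero $\mu_\nu\in\mathcal M_+$ is carried by points where $a(x)$ is a positive multiple of $w^\nu$. Then every element of $A(\mathcal M_+)$ is the image of a nonnegative combination of the $\mu_\nu$. In particular, for every $D$ and $y$, one such combination is optimal.*

*Proof.* Every $A\mu$ lies in the cone generated by the $w^\nu$, and $A\mu_\nu$ is a positive multiple of $w^\nu$. ∎

### 5.1. One kernel for all resolutions

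We prove Theorem 1.2, working on the circle $\mathbb R/\mathbb Z$. For an integer $q\ge1$, write

$$\Gamma_qf(x)=\big(f(x+j/q)\big)_{j\in\mathbb Z/q}.$$

We may assume that the function $k_0$ to be approximated is Lipschitz. Starting from $q_0=1$, we construct integers $q_n$ divisible by $nq_{n-1}$, positive Lipschitz kernels $k_n$, and numbers $\eta_n>0$. Let $C_n$ be the cone generated by the vectors $\Gamma_{q_n}k_n(i/q_n)$, $i\in\mathbb Z/q_n$. We require the following properties.

1. These generators of $C_n$ are linearly independent.
2. For $l\le n$ and all $x$, we have $\Gamma_{q_l}k_n(x)\in C_l$.
3. For $1\le l\le n$, we have $\Gamma_{q_l}k_n(x)\in\mathbb R_+\Gamma_{q_l}k_l(0)$ on a finite union of arcs $E_{l,n}$ with $|E_{l,n}|>\eta_l$.
4. For $n\ge1$, the components of $\Gamma_{q_n}k_n$ are linearly independent on $[0,1/q_n]$, and $k_n$ satisfies (N).

They hold for $n=0$. We shall also ensure that $\operatorname{Lip}k_{n+1}\le\operatorname{Lip}k_n+2^{-n}$, with $\|k_{n+1}-k_n\|_\infty$ as small as we wish.

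*Inductive step.* Choose first a small $\alpha\in(0,1/4)$, then a large multiple $q=q_{n+1}$ of $(n+1)q_n$, and finally a small $t>0$.

Let $\theta_0$ be the trapezoidal function equal to $1$ for $|x|\le\alpha/q$ and to $0$ for $|x|\ge(1-\alpha)/q$. Let $\chi_0,\dots,\chi_{q-1}$ be tent functions of height one with disjoint supports in $(\frac{\alpha}{2q},\frac\alpha q)$. Put

$$\theta=\theta_0+t\sum_{r=0}^{q-1}\chi_r(\cdot-r/q),\qquad \pi_i=\begin{cases}1+t&\text{if }i/q\in q_n^{-1}\mathbb Z,\\1&\text{otherwise,}\end{cases}$$

and define

$$k_{n+1}(x)=e^{t\cos2\pi qx}\sum_{i\in\mathbb Z/q}\pi_i\,k_n(i/q)\,\theta(x-i/q).$$

At $t=0$, this function is within $\operatorname{Lip}(k_n)/q$ of $k_n$, and has Lipschitz constant at most $\operatorname{Lip}(k_n)/(1-2\alpha)$. It depends continuously on $t$ in the Lipschitz norm. The two required estimates follow.

Shifting the summation index gives

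$$k_{n+1}(x+j/q)=e^{t\cos2\pi qx}\sum_i\theta(x-i/q)\,\pi_{i+j}\,k_n\big((i+j)/q\big).\tag{8}$$

For $|x|\le\frac{\alpha}{2q}$, only the term $i=0$ survives. This gives property 3 for $l=n+1$, with $\eta_{n+1}=\frac{\alpha}{2q}$.

The generators of $C_{n+1}$ are $e^t$ times the rows of the matrix

$$\big(\pi_{i+j}k_n((i+j)/q)\big)_{i,j}=\mathsf N_0+t\mathsf N_1.$$

After permuting rows and columns, $\mathsf N_1$ is block diagonal, with all blocks equal to $(k_n((i+j)/q_n))_{i,j\in\mathbb Z/q_n}$. It is invertible by property 1 at step $n$. Property 1 therefore holds at step $n+1$ for all but finitely many $t$. Since $\theta\ge0$, equation (8) also gives property 2 for $l=n+1$.

For $l\le n$, the periodicity of $(\pi_i)$ turns (8) into

$$\Gamma_{q_l}k_{n+1}(x)=e^{t\cos2\pi qx}\sum_i\theta(x-i/q)\,\pi_i\,\Gamma_{q_l}k_n(i/q).$$

This preserves property 2. To obtain $E_{l,n+1}$, take the cells $[i/q,(i+1)/q]$ contained in $E_{l,n}$, and remove $i/q+(\frac\alpha{2q},\frac\alpha q)$ from each. On what remains, only the two endpoints of the cell contribute to the sum. The lost measure tends to zero as $\alpha\to0$ and $q\to\infty$, so property 3 is preserved.

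At the peak $u_r$ of $\chi_r$, we have $\theta(u_r+i/q)=\delta_{i0}+t\delta_{ir}$. These $q$ vectors form a basis, so the $q$ translates of $\theta$ are linearly independent on $[0,1/q]$. By (8) and the invertibility of $\mathsf N_0+t\mathsf N_1$, so are those of $k_{n+1}$.

Finally, $k_{n+1}$ is piecewise the product of a non-zero affine function and $e^{t\cos2\pi qx}$. The entire extension of such a product grows doubly exponentially along the imaginary axis, so it is not an exponential polynomial. The identity theorem gives (N), which completes property 4.

*Passage to the limit.* Let $\mathcal P_n$ be the set of sums of $n$ terms $c\,x^le^{\zeta x}$ with $|c|,l,|\zeta|\le n$. It is compact in $C([-n,n];\mathbb C)$. The measure of $\{f=P\}\cap[-n,n]$ is upper semicontinuous in $(f,P)$ for uniform convergence.

By property 4 and the positivity of $k_n$, there is therefore $\varepsilon_n>0$ such that every continuous periodic $f$ with $\|f-k_n\|_\infty\le\varepsilon_n$ has two properties:

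- $|\{f=P\}\cap[-n,n]|<1/n$ for all $P\in\mathcal P_n$;
- the components of $\Gamma_{q_n}f$ are linearly independent on $[0,1/q_n]$, and hence on every cell $[i/q_n,(i+1)/q_n]$.

Take the successive increments so small that $k_n$ converges uniformly to a positive kernel $k$, as close to $k_0$ as desired, with $\|k-k_n\|_\infty\le\varepsilon_n$ for all $n\ge1$. Then $k$ is Lipschitz and satisfies (N). For large $n$, a given $m$ divides $q_n$ and a given open interval contains a cell. This proves (a).

Now fix $l\ge1$. By property 2, $\Gamma_{q_l}k(x)\in C_l$ for all $x$. The set $E_l=\limsup_nE_{l,n}$ has measure at least $\eta_l$. On $E_l+i/q_l$, the vector $\Gamma_{q_l}k(x)$ is a positive multiple of the $i$th generator of $C_l$.

By Lemma 5.1, when $m=q_l$ every $\mu\in\mathcal M_+$ has the same image as some bounded nonnegative density. This remains true when $m$ divides $q_l$, because the detectors then form a subfamily. This proves (b).

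*The $C^1$ obstruction.* Let $k$ be positive, periodic, non-constant and $C^1$, and let $m\ge2$. The closed pointed cone $A(\mathcal M_+)$ has an extreme ray $\mathbb R_+w$. The vector $w$ has positive entries and lies on the boundary of the cone. A supporting hyperplane and Lemma 3.2 provide data outside the cone whose optimisers are the solutions of $A\mu=w$.

For such $\mu$, extremality gives $A(\mu|_B)\in\mathbb R_+w$ for every Borel set $B$. Shrinking $B$ to a point shows that $a(x)\in\mathbb R_+w$ on $\operatorname{supp}\mu$. If the support had an accumulation point $x$, all the ratios $a_i/a_j$ would have zero derivative there. Then $(k'/k)(x-j/m)$ would be independent of $j$. This is impossible for large $m$, since $k'$ is positive on one arc and negative on another. The support is therefore finite. ∎

### 5.2. Smooth kernels

Let $(M_r)$ be a positive log-convex sequence with $M_0=1$ and $\sum_r M_{r-1}/M_r<\infty$. An example is the Gevrey sequence $M_r=(r!)^s$ with $s>1$. Let $X$ be the Fréchet space of smooth real functions on $\mathbb R$ such that

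$$\sup_{r,x}\ L^r|f^{(r)}(x)|/M_r<\infty\qquad\text{for every }L>0.$$

This space is invariant under translations and dilations. By Leibniz's rule it is an algebra, and its compactly supported elements may be multiplied by polynomials. By the Denjoy–Carleman theorem, it contains a non-zero nonnegative function of compact support (see [11, §1.3]). It therefore contains mollifiers and cut-off functions. Summing bumps with small coefficients also gives nonnegative elements that are positive exactly on a prescribed open set.

Fix a non-increasing function $\psi:(0,1]\to[1,\infty)$ tending to infinity at $0$, however slowly. We call a measure *$\psi$-diffuse* if, for some constant $C$,

$$\mu([x,x+r])\le C\,r\,\psi(r)\qquad\text{for all }x\in\mathbb R,\ 0<r\le1.$$

For $\psi(r)=\ln(e/r)$, such a measure gives no mass to sets of Hausdorff dimension less than one. Hence Theorem 1.4 follows from the next result.

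**Theorem 5.2.** *Let $K$ be a non-degenerate compact interval, let $m\ge2$, and let $x_j=jh$. Every continuous $k_0>0$ can be approximated, uniformly on any given compact interval, by positive kernels $k\in X$ of each of the following kinds. In each case, distinct translates of $k$ are linearly independent on every open interval, and $I$ is an open interval containing $1$ that depends on $k$.*

*(a) The kernel is an exponential polynomial on no interval. For every $h\in I$, every $D$ and every $y$, some optimiser has a bounded density.*

*(b) The kernel satisfies (N). There is a set $\Sigma\subset I$ carrying a $\psi$-diffuse probability measure such that, for every $h\in\Sigma$, every $D$ and every $y$, some optimiser has a bounded density.*

*(c) The kernel satisfies (N). For every $h\in I$, every $D$ and every $y$, some optimiser is $\psi$-diffuse.*

*Proof.* We confine $a(x)$, up to a scalar factor, to finitely many boxes, and make it visit all their corners on Cantor sets.

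*Boxes.* We may assume that $k_0$ is constant on each side of a large interval. Fix $\varepsilon\in(0,1/2)$. Choose a positive right-continuous step function $s$, with finitely many jumps, and a mollification $\bar k\in X$ of $k_0$, such that

$$|k_0/s-1|\le\varepsilon/2,\qquad|\bar k/s-1|\le\varepsilon/2.$$

Place the jumps $b$ so that the points $b+j$, $1\le j\le m$, are distinct from each other and from the endpoints of $K$. For $h$ near $1$, the order of the points $b+jh$ and these endpoints does not change. So, as $x$ ranges over $K$, the vector $(s(x-jh))_j$ takes a finite set $V$ of values that does not depend on $h$. Each value is taken on an interval of positive length.

For $\nu=(v,\sigma)\in V\times\{-1,1\}^m$, define the corner

$$w^\nu=\big((1+\varepsilon\sigma_j)v_j\big)_j.$$

Choose points $t_\nu$ in the interior of $K$, distinct modulo $1$, such that $(s(x-j))_j=v$ near $t_\nu$. Take $\rho\in(0,1/2)$ so small that $U_\nu=[t_\nu-\rho,t_\nu+\rho]\subset K$, and that the intervals $t_\nu-j+[-3\rho,3\rho]$ are disjoint, with $s$ constant on each. Put

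$$J_{\nu,j}=t_\nu-j+[-2\rho,2\rho].$$

Choose $I$ so small that the above order is preserved and $U_\nu-jh\subset J_{\nu,j}$ for all $h\in I$. Modifying $\bar k$ with cut-offs gives $k_1\in X$ such that

$$|k_1/s-1|\le\varepsilon\ \text{ on }\mathbb R,\qquad k_1=w^\nu_j\ \text{ on }J_{\nu,j}.$$

*Cantor sets.* Write $\|x\|$ for the distance from $x$ to $\mathbb Z$. For $n\ge1$, put $\delta_n=2^{-n}\rho/(2m)$ in cases (a) and (b), and $\delta_n=1/(4m)$ in case (c). Let $q_n$ be increasing powers of $2$, growing fast enough for the use of Lemma A.2 below. The set

$$E=\{x:\ \|q_nx\|\ge\delta_n\text{ for all }n\ge1\}$$

is closed and nowhere dense. Choose the following nonnegative elements of $X$:

- $g_0$, vanishing exactly on $\bigcup J_{\nu,j}$;
- $g_n$, positive exactly where $\|q_nx\|<\delta_n$, and at least $1$ where $\|q_nx\|\le2\delta_n/3$;
- $f_n\le1$, equal to $\lfloor q_nx\rfloor\bmod2$ where $\|q_nx\|\ge\delta_n/3$.

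Take $\varepsilon_n>0$, with $\varepsilon_{n+1}\le\varepsilon_n/3$, so small that $g=\sum_{n\ge0}\varepsilon_ng_n$ and $\sum_{n\ge1}\varepsilon_nf_n$ converge in $X$ and are at most $1$. The zero set of $g$ is $E'=E\cap\bigcup J_{\nu,j}$.

Put $f=\frac\varepsilon8\sum_{n\ge1}\varepsilon_nf_n$ in case (b), and $f=0$ in the other cases. Define

$$k=(1+f)\,\tilde k,\qquad\tilde k=(1-g)k_1+g(\bar k+\phi),$$

where $\phi\in X$ satisfies $\sup|\phi|<\frac\varepsilon4\min s$. Then

$$|\tilde k/s-1|\le\varepsilon(1-g/4).\tag{9}$$

In particular, $k$ is positive and tends uniformly to $k_0$ as $\varepsilon\to0$.

*Independence and condition (N).* By Lemma A.1, we can choose $\phi$ so that the jets $(k^{(l)}(x))_{l\ge0}$ at distinct points $x\notin E'$ are linearly independent. Since $E'$ is closed and nowhere dense, any finitely many distinct translates of $k$ are linearly independent on every open interval.

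The jets of an exponential polynomial $P$ span a finite-dimensional space. They agree with those of $k$ at every accumulation point of $\{k=P\}$. Hence $\{k=P\}\setminus E'$ is null. This proves the first assertion of (a). It also proves (N) in case (c): there $E$ is null, because it misses a fixed proportion of every cell $[i/q_n,(i+1)/q_n]$.

In case (b), suppose that $k=P$ on a set $F\subset E\cap J_{\nu,j}$ of positive measure. On $F$ we have $P=w_j^\nu(1+f)$, and $f'=0$ on $E$. So $P'$ vanishes at the non-isolated points of $F$, and $P$ is constant. Then $f$ is constant on $F$. Since $\varepsilon_{n+1}\le\varepsilon_n/3$, the value $f(x)$ determines all the binary digits $\lfloor q_nx\rfloor\bmod2$ of a point $x\in E$. Thus $F$ is null, a contradiction, and (N) holds.

*The image cone.* Let $\Sigma=I$ in cases (a) and (c). In case (b), let

$$\Sigma=\{h\in I:\ \|q_nh/2\|\le\delta_n/(6m)\text{ for all }n\ge1\}.$$

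For $h\in\Sigma$, $x\in K$ and $x'=x-jh$ with $1\le j\le m$, we claim that

$$|f(x')-f(x)|\le\varepsilon g(x')/8.\tag{10}$$

Only case (b) needs proof. There $q_njh$ is within $\delta_n/3$ of an even integer. If $\|q_nx'\|>2\delta_n/3$, then $f_n(x')=f_n(x)$. Otherwise $|f_n(x')-f_n(x)|\le1\le g_n(x')$. Summing over $n$ gives (10).

Combining (9) and (10),

$$\left|\frac{a_j(x)}{(1+f(x))\,s(x')}-1\right|\le\varepsilon\Big(1-\frac{g(x')}4\Big)+(1+\varepsilon)\frac{\varepsilon g(x')}8\le\varepsilon.$$

Thus $a(x)$ lies in the cone generated by the corners $w^\nu$. Put $E_h=\bigcap_j(E+jh)$. If $x\in U_\nu\cap E_h$, then $g(x-jh)=0$ for all $j$, and so $a(x)=(1+f(x))\,w^\nu$. By Lemma 5.1, it remains to find suitable measures on the sets $U_\nu\cap E_h$.

In cases (a) and (b),

$$|U_\nu\setminus E_h|\le m\sum_n2\delta_n=\rho<|U_\nu|,$$

so we take Lebesgue measure on $U_\nu\cap E_h$. In case (b), Lemma A.2 with $\beta_n=2\delta_n/(3m)$, applied in a compact subinterval of $I$, shows that $\Sigma$ carries a $\psi$-diffuse probability measure.

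In case (c), removing $m$ open arcs of length $1/(2m)$ from a circle of length one leaves a closed arc of length at least $1/(2m)$. Lemma A.2 therefore applies, with $\beta_n=1/(2m)$ and uniformly in $h$, to the sets

$$\{x:\ \|q_n(x-jh)\|\ge\delta_n\text{ for }1\le j\le m\}.$$

It gives a $\psi$-diffuse probability measure on each $U_\nu\cap E_h$. ∎

**Remark 5.3.** The condition on $(M_r)$ is optimal. If $\sum_r M_{r-1}/M_r=\infty$, the Denjoy–Carleman theorem says that no non-zero element of $X$ vanishes to infinite order at a point. For $k\in X$ with linearly independent detectors, every $A^*\lambda$ with $\lambda\ne0$ then has finitely many zeros in $K$. By Proposition 3.1, all optimisers for data outside the cone are finitely supported.

## Appendix A. Two auxiliary lemmas

The first lemma is the usual multijet transversality argument [10, Chapter II], carried out in $X$.

**Lemma A.1.** *Let $u,b\in X$. For a dense set of $\phi\in X$, the jets of $k=u+b\phi$ at any finitely many distinct points of $\{b\ne0\}$ are linearly independent.*

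*Proof.* Fix disjoint compact intervals $I_1,\dots,I_r\subset\{b\ne0\}$ with rational endpoints. Consider the set of $\phi$ for which the matrix $(k^{(l)}(t_j))_{0\le l<2r,\ 1\le j\le r}$ has rank $r$ at every $t\in\prod_jI_j$. This set is open. By Baire's theorem, it suffices to show that it is dense.

Replace $\phi$ by $\phi+\sum_j\chi_jQ_j$. Here the $\chi_j\in X$ are cut-offs with disjoint supports, equal to $1$ near $I_j$, and the $Q_j$ are polynomials of degree less than $2r$. Since $b(t_j)\ne0$, the map from $(Q_j)$ to the matrix is an affine bijection of $\mathbb R^{2r^2}$, depending smoothly on $t$.

The matrices of rank less than $r$ form finitely many manifolds of dimension at most $2r^2-r-1$. As $t$ has $r$ coordinates, the bad tuples $(Q_j)$ lie in smooth images of manifolds of dimension at most $2r^2-1$. They form a null set, so arbitrarily small good perturbations exist. ∎

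The second lemma is a standard mass distribution construction [9, Chapter 4].

**Lemma A.2.** *Let $\ell_0\in(0,1]$ and $\beta_n\in(0,1]$ for $n\ge1$. If $(q_n)$ grows fast enough in terms of $\ell_0$, $(\beta_n)$ and $\psi$, then for every compact interval $U$ of length $\ell_0$ and all real numbers $c_n$, the set*

$$U\cap\bigcap_{n\ge1}\Big(c_n+\frac2{q_n}\mathbb Z+\Big[0,\frac{\beta_n}{q_n}\Big]\Big)$$

*carries a $\psi$-diffuse probability measure.*

*Proof.* Put $\ell_n=\beta_n/q_n$ and $\Pi_n=\prod_{i\le n}(4/\beta_i)$. We require $q_n\ell_{n-1}\ge8$ and $\psi(\ell_n)\ge\Pi_{n+1}$ for all $n\ge1$.

Each interval of length $\ell_{n-1}$ contains at least $q_n\ell_{n-1}/4$ intervals of the $n$th progression. Starting with unit mass on $U$, divide the mass of each interval equally among these subintervals. In the limit we obtain a probability measure $\mu$ on the stated set, which gives mass at most $\Pi_n\ell_n/\ell_0$ to each interval of generation $n$.

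Let $n\ge2$ and $\ell_n\le r\le\ell_{n-1}$. An interval of length $r$ meets at most $3r/\ell_n$ intervals of generation $n$. Therefore

$$\mu([x,x+r])\le\frac{3r\,\Pi_n}{\ell_0}\le\frac{3r\,\psi(\ell_{n-1})}{\ell_0}\le\frac{3r\,\psi(r)}{\ell_0}.$$

For $r\ge\ell_1$, the required bound follows from $\mu(\mathbb R)=1$. ∎
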